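# Rationality floors in stochastic learning for networked coordination games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative guarantees for log-linear learning usually assume that all agents share one rationality parameter. We ask what remains when only a lower bound on rationality is known, so that the stationary distribution is in general no longer a Gibbs measure. We consider the task allocation game of Zhang and Vasconcelos with $N$ agents and difficulty $\theta$ on a $K$-regular graph, holding $K$ and $h=|K\theta/N-1/2|>0$ fixed. We prove that a floor of $(\log(N/\delta)+O(1))/\min\{1/2+h,(K+1)h\}$ yields the optimal profile with stationary probability at least $1-\delta$, however unequal the rationalities above it are. If $h\ge 1/(2K)$, this is within an additive constant of what identical agents need. If $h<1/(2K)$ and $K\ge7$ is odd, the bound is attained on connected graphs where making some agents *more* rational takes the probability of coordination from near one to near zero. The upper bound extends to irregular networks of bounded degree whose agents share a risk-dominant action. For sufficiently hard tasks, each agent can then afford a rationality inversely proportional to its own degree.

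## I. Introduction

The members of a team are seldom equally reliable. A designer may be able to certify that each of them reaches some level of rationality, but can hardly prevent some from exceeding it. It is tempting to regard the excess as harmless and to analyze the team as if everyone were at the certified level.

In this paper, we determine when that is justified. Zhang and Vasconcelos [1] studied a networked coordination game under *Log-Linear Learning* (LLL) [2] with a common rationality $\beta$. They proved that on a regular graph the probability of the optimal profile increases with $\beta$, and that it reaches $1-\delta$ once $\beta$ is about $h^{-1}\log(N/\delta)$. We ask for the smallest $\beta$ that suffices when every agent has rationality *at least* $\beta$.

Subsequent work [3], [4] treats irregular graphs, with modified payoffs that keep an exact potential and with a common rationality. Heterogeneous rationalities are considered in [5] and [6]. The latter identifies the lack of a formula for the stationary distribution as an obstacle, and passes to a mean-field limit at low rationality. The closest general results are those of Pęski [7] and Newton [8]. They show that an asymmetry between the two actions makes the risk-dominant convention stochastically stable, even under heterogeneous revision rules. Their results concern a fixed population as the noise vanishes. We quantify the same asymmetry at finite rationality, uniformly in the number of agents.

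Our main contribution is a bound on the stationary probability that a given agent deviates from the optimal profile. It holds on every graph of bounded degree whose agents share a risk-dominant action, with no upper limit on any rationality. On regular graphs it improves the leading term of the bound in [1] by the factor $\min\{K+1,1+1/(2h)\}$, while dropping the assumption of equal rationality. We also show that its exponent cannot be improved.

The proof constructs many pairwise disjoint copies of the set of persistent mistakes, in the spirit of Katona's averaging proof of the Erdős–Ko–Rado theorem [9]. The example in which rationality hurts is an instance of Landauer's blowtorch effect, by which local temperature changes reweight stable states (see [10]).

Section II introduces the model. Section III separates persistent mistakes from short-lived ones, and Section IV gives a second construction of the persistent ones. Section V proves the main bound. Section VI derives the rationality floor and shows that it is sharp. Section VII evaluates the formulas in an example, and Section VIII lists open questions.

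## II. Problem setup

### A. The networked coordination game

Let $\mathcal G$ be a simple undirected graph on $[N]$, not necessarily connected. Agent $i$ has neighborhood $\mathcal N_i$ and degree $d_i$. The minimum degree is $K\ge2$, and all degrees are at most $D$. As in [1], actions are $a_i\in\{0,1\}$ and payoffs are

$$U_i(a)=a_i\Big(\frac1{d_i}\sum_{j\in\mathcal N_i}a_j-\frac{d_i\theta}{N}\Big).$$

**Assumption 1.** The numbers $d_i\theta/N-1/2$ are either all positive, in which case $a^\star=(0,\dots,0)$, or all negative, in which case $a^\star=(1,\dots,1)$.

This assumption is in force throughout. It says that the agents have the same risk-dominant action. On a regular graph it only excludes $\theta=N/(2K)$, and $a^\star$ is the potential maximizer found in [1]. We write $h_i=|d_i\theta/N-1/2|$ and $h=\min_i h_i$.

### B. Log-Linear Learning with unequal rationalities

At each step, a uniformly chosen agent $i$ selects $a_i$ with probability proportional to $e^{\beta_iU_i(a_i,a_{-i})}$, where $0<\beta_i<\infty$. Let $\mu$ be the stationary distribution. The chain is in general not reversible.

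Call agent $i$ *wrong* if $a_i\ne a_i^\star$, and *right* otherwise. Let $\sigma(x)=1/(1+e^{-x})$. A revising agent with $m$ wrong neighbors becomes wrong with probability

$$g_i(m)=\sigma\big(\beta_i(m/d_i-1/2-h_i)\big).$$

With $m$ right neighbors, it becomes right with probability

$$\bar g_i(m)=1-g_i(d_i-m)=\sigma\big(\beta_i(m/d_i-1/2+h_i)\big).$$

Both functions increase in $m$, and $g_i\le\bar g_i$. This is the asymmetry of [7], [8]. Define

$$L=\min_i\beta_i\big(\tfrac12+h_i\big),\qquad \kappa=\frac{(K+1)h}{1/2+h}.$$

Then $g_i(0)\le e^{-L}$, and $\kappa>1$ if and only if $h>1/(2K)$.

### C. Preliminaries

The letters $C,c$ denote positive constants that depend only on $D$ and $h$ and may change from line to line. Let

$$r=\min\{K+1,\lceil K(1/2+h)\rceil\}\ge2 .$$

**Lemma 1.** There is $c>0$ such that, with $\varepsilon=2e^{-cL}$:

(a) $g_i(m)\le\varepsilon\,\bar g_i(m)$ for $m\le d_i/2$.

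(b) $g_i(m)\le\varepsilon$ for $m\le r-1$.

(c) If $n\ge r$ and $0\le z_\ell\le\min\{\ell-1,d_{i_\ell}\}$ for all $\ell\le n$, then

$$\prod_{\ell=1}^n\frac{g_{i_\ell}(z_\ell)}{\bar g_{i_\ell}(z_\ell)}\le2^re^{-\kappa L}.$$

*Proof.* Since $\frac12e^{-x^+}\le\sigma(-x)\le e^{-x^+}$,

$$\frac{g_i(m)}{\bar g_i(m)}\le2\exp\Big(-L\,\frac{\min\{2h_i,(1/2+h_i-m/d_i)^+\}}{1/2+h_i}\Big).$$

For $m\le d_i/2$, the fraction in the exponent is at least $h/(1/2+h)$. This gives (a). Part (b) follows from $g_i(m)\le\exp(-L(1-\frac{m}{K(1/2+h)}))$ and $r-1<K(1/2+h)$.

The same fraction is nondecreasing in $h_i$ and $d_i$, so it is at least its value $\psi(m)$ at $h_i=h$, $d_i=K$. The function $\psi$ is nonincreasing, vanishes for $r\le m\le K$, and satisfies $\psi(m)+\psi(K-m)=2h/(1/2+h)$. Hence $\sum_{m<r}\psi(m)=\kappa$. Bounding the factors with $\ell>r$ by one gives (c). ∎

We use three standard facts.

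- **(F1)** If $\omega$ is a Poisson process with diffuse intensity $\nu$, the expected sum of $f(x,\omega)\ge0$ over $n$-tuples $x$ of distinct points of $\omega$ is $\int\mathbb Ef(x,\omega\cup x)\,\nu^n(dx)$. This is the Mecke equation [11].
- **(F2)** A marked point process without simultaneous points is Poisson if its intensity with respect to some filtration is deterministic [12].
- **(F3)** Consider a monotone continuous-time chain on $\{0,1\}^N$ that changes one coordinate at a time. If it starts from a fixed state, then increasing events are positively correlated at all times [13].

## III. Visible and hidden mistakes

We run LLL from $a^\star$ in continuous time, with each agent revising at rate one. This does not change $\mu$. Until the proof of Theorem 1, we assume that $L$ exceeds a large constant depending only on $D$ and $h$.

Two agents are *close* if their distance is at most two. An agent is close to a set if it is close to one of its members. A set is *linked* if it is connected under closeness. We write $m_v(S)=|\mathcal N_v\cap S|$.

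### A. A dominating process

The state consists of a *visible set* $X_t\subseteq[N]$ and a family of hidden *clusters*, with union $Y_t$. Both are initially empty. Each member of a cluster is either on or off.

Every agent has two independent rate-one Poisson clocks, one *public* and one *private*. Each ring carries an independent uniform $u\in[0,1]$. A ring at $v$ is *wrong* if $u\le g_v(m_v(X\cup Y))$. For $v\notin X\cup Y$, let $S$ consist of $v$ and all clusters to which $v$ is close. The rules are as follows.

1. If $v\in X$, a public ring that is not wrong removes $v$ from $X$.
2. If $v\in Y$, a private ring switches $v$ on if it is wrong, and off otherwise. A cluster whose members are all off is erased.
3. If $v\notin X\cup Y$, and $v$ is close to $X$ or $|S|\ge r$, a wrong public ring moves all of $S$ into $X$.
4. For any other $v\notin X\cup Y$, a wrong private ring makes $S$ a single cluster, with $v$ on.

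All other rings are ignored. By induction, clusters are linked and have fewer than $r$ members, and no member is close to $X$ or to another cluster.

Exactly one clock of each agent is in use at any time. By (F2), the rings in use can drive LLL, with $v$ becoming wrong when $u\le g_v(\text{number of wrong neighbors})$. Since $g_v$ is increasing, every wrong agent is in $X_t$ or is on. Therefore

$$\Pr(i\text{ is wrong at time }t)\le\Pr(i\in X_t)+\Pr(i\in Y_t).\tag{1}$$

### B. How clusters become visible

A *type* is a list $\alpha=(i_1,\dots,i_n;v)$ of distinct agents that form a linked set, with $1\le n\le D^3$. Put

$$A_\alpha=\{i_1,\dots,i_n\},\qquad z_\ell=m_{i_\ell}(\{i_1,\dots,i_{\ell-1}\}).$$

Each agent occurs in at most $C$ types. A public ring at $v$ *reveals* $\alpha$ if it moves $S=A_\alpha\cup\{v\}$ into $X$, and $i_1,\dots,i_n$ last entered $Y$ in this order. Every move under rule 3 with $S\neq\{v\}$ reveals a type.

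A public ring that reveals no type follows the *default rule*:

- It removes $v\in X$ if $u>g_v(m_v(X))$.
- It adds $v\notin X$ if $v$ is close to $X$ and $u\le g_v(m_v(X))$.

The *visible history* $H_t$ records the public rings up to and including time $t$, and what each ring before $t$ revealed. It determines $X$ on $[0,t)$.

A public ring $(v,u)$ at time $t$ is *eligible* for $\alpha=(i_1,\dots,i_n;v)$ if $v\notin X_{t-}$, $u\le g_v(m_v(X_{t-}\cup A_\alpha))$, and either $v$ is close to $X_{t-}$ or $n+1\ge r$. Only eligible rings can reveal $\alpha$.

For $0<s_1<\dots<s_n<t$, define the *window*

$$W=\bigcup_{\ell=1}^n\{w: w\text{ is close to }i_\ell\}\times[s_\ell,t).$$

Let $\mathcal T_\alpha(t)$ be the set of such vectors $s$ for which:

- (i) $w\notin X_{t'}$ for every $(w,t')\in W$;
- (ii) no ring in $(s_n,t)$ is eligible for $\alpha$.

This set is determined by $H_t$. Both conditions are preserved when the times $s_\ell$ are moved later.

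**Lemma 2.** Let $p_\alpha$ be the conditional probability, given $H_t$, that a public ring at time $t$ reveals $\alpha$. Then

$$p_\alpha\le C\prod_{\ell=1}^n g_{i_\ell}(z_\ell)\int_{\mathcal T_\alpha(t)}e^{-c(t-s_1)}\,ds.\tag{2}$$

Moreover,

$$\Pr(i\in Y_t)\le g_i(0)+C\varepsilon e^{-L}.\tag{3}$$

*Proof.* Fix the public rings, and let $E$ be the event that their outcomes before $t$ agree with $H_t$. Suppose that $E$ occurs and $\alpha$ is revealed. Let $s_\ell$ be the last time $i_\ell$ entered $Y$.

Clusters never lose individual members, so the cluster of $i_\ell$ stays inside $A_\alpha$ during $[s_\ell,t)$. Condition (i) holds because clusters are not close to $X$. Condition (ii) holds because an earlier eligible ring would have moved $A_\alpha$ into $X$. Also, the private ring at $(i_\ell,s_\ell)$ has $u\le g_{i_\ell}(z_\ell)$. Two further events must occur.

*Inside the window.* Take a unit interval in $(s_1,t)$ that contains no $s_\ell$. Suppose that every member that has already entered has a private ring in it, and that all these rings have $u>1/2$. By Lemma 1(b), the cluster of $i_1$ is then erased. Let $E_{\rm in}$ be the event that this happens in none of the intervals $(s_1+j,s_1+j+1)\subseteq(s_1,t)$, $j=0,1,\dots$, that avoid the $s_\ell$. It depends only on the private rings in $W$, and

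$$\Pr(E_{\rm in})\le Ce^{-c(t-s_1)}.$$

*Outside the window.* Delete all private rings in $W$. We claim that, before time $t$, the only effect is to remove the clusters that form $A_\alpha$. This follows by induction over the rings:

- A ring outside $W$ is not close to these clusters, so it acts as before.
- A private ring in $W$ affected only these clusters.
- A public ring in $W$ had no effect, and still has none. If its agent was in one of these clusters, it is now close neither to $X$ nor to a cluster. Otherwise $m_v(X\cup Y)$ and $|S|$ have only decreased.

Thus the private rings outside $W$, on their own, produce $H_t$ and keep $X\cup Y$ out of $W$. Call this event $E_{\rm out}$.

On $E_{\rm out}$, private rings in $W$ with $u>\varepsilon$ have no effect, by rule 4 and Lemma 1(b). The total length of $W$ is at most $C(t-s_1)$, so

$$\Pr(E)\ge e^{-C\varepsilon(t-s_1)}\Pr(E_{\rm out}).$$

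The events $E_{\rm in}$ and $E_{\rm out}$ are independent. By (F1),

$$p_\alpha\Pr(E)\le\prod_\ell g_{i_\ell}(z_\ell)\int_{\mathcal T_\alpha(t)}\Pr(E_{\rm in})\Pr(E_{\rm out})\,ds .$$

Since $\varepsilon$ is small, (2) follows.

If $\{i\}$ is a cluster, the last private ring at $i$ had $u\le g_i(0)$, which has probability at most $g_i(0)$. By (F1) and the bound on $E_{\rm in}$, a given ordered cluster with $2\le n<r$ members is present with probability at most $C\prod_\ell g_{i_\ell}(z_\ell)\le Ce^{-L}\varepsilon^{n-1}$. At most $C$ such clusters contain $i$. This proves (3). ∎

## IV. Alternative form for the visible process

We now generate the same process $X$ without clusters. They are replaced by chains of marks whose rates involve $\bar g$ instead of $g$. In Section V, these marks will be the moments at which other copies of $X$ give up an agent.

Keep the public rings, and replace the private rings by the following independent Poisson processes of *private points*.

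- For each type $\alpha$ and each $\ell\le n$, *marks* $(\alpha,\ell)$ occur at agent $i_\ell$ at rate $\eta\,\bar g_{i_\ell}(z_\ell)$.
- At each agent, *blockers* occur at rate one.

The constant $\eta=\eta(D)>0$ is chosen so that at most $1/(8\eta)$ pairs $(\alpha,\ell)$ are located at any agent.

For $s\in\mathcal T_\alpha(t)$, let $\widehat W$ be the set of possible private points that either lie in $W$ or are marks of type $\alpha$ with time in $[s_1,t)$. Its total intensity is at most $C(t-s_1)$.

Call $\alpha$ *available* at time $t$ if, for some $s\in\mathcal T_\alpha(t)$, the private points in $\widehat W$ are exactly the $n$ marks $(\alpha,\ell)$ at the times $s_\ell$. This $s$ is unique, because $s_\ell$ is the time of the last private point at $i_\ell$.

The new process is defined ring by ring. At a public ring, let $q_\alpha$ be the conditional probability, in the new process, that $\alpha$ is available given $H_t$. Put $\pi_\alpha=p_\alpha/q_\alpha$, with $\pi_\alpha=0$ if $p_\alpha=0$. Using a second uniform variable attached to the ring, reveal at most one type, choosing each available $\alpha$ with probability $\pi_\alpha$. Revealing $\alpha$ adds $A_\alpha\cup\{v\}$ to $X$. If no type is revealed, apply the default rule.

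**Lemma 3.** At every public ring,

$$\pi_\alpha\le C\prod_{\ell=1}^n\frac{g_{i_\ell}(z_\ell)}{\bar g_{i_\ell}(z_\ell)}\le C\varepsilon,\qquad\sum_\alpha\pi_\alpha\le\frac12.\tag{4}$$

Hence the construction is well defined, and $X$ has the same law as in Section III.

*Proof.* Fix the public rings and argue by induction over them. Fix a history $H_t$ of positive probability. Let $\Lambda(\omega)$ be its probability given the private points $\omega$. It is a product over the earlier rings. A ring that revealed $\alpha'$ contributes $\pi_{\alpha'}\mathbf 1\{\alpha'\text{ available}\}$. Every other ring contributes

$$1-\sum_{\alpha'}\pi_{\alpha'}\mathbf 1\{\alpha'\text{ available}\}\in[1/2,1].\tag{5}$$

Fix $s\in\mathcal T_\alpha(t)$. Obtain $\omega^s$ from $\omega$ by deleting all points in $\widehat W$ and inserting the $n$ marks of $\alpha$ at the times $s_\ell$. We claim that

$$\Lambda(\omega)\le2^{C(|\omega\cap\widehat W|+1)}\Lambda(\omega^s).\tag{6}$$

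We may assume $\Lambda(\omega)>0$. First, a type $\alpha'$ revealed at $t'<t$ remains available at $t'$. Its agents belong to $X_{t'}$, so by (i) none of them is close to an $i_\ell$ with $s_\ell\le t'$. Thus its marks are not in $W$, and no inserted mark is in its window. If $\alpha'=\alpha$, then $t'<s_1$ and nothing before $t'$ has changed.

Second, a factor (5) decreases only if some type $\alpha'$, for which that ring is eligible, becomes available. The corresponding set $\widehat W'$ must then contain a deleted or inserted point.

For a fixed $\alpha'$, of length $n'$, these sets are disjoint in time. To see this, let $\alpha'$ be available at eligible rings $t'<t''$, with vectors $s'$ and $s''$. By (ii), $s''_{n'}\ge t'$. If $s''_1<t'$, then $s''_1=s'_1$, and the mark at time $s'_{n'}$ contradicts availability at $t''$. So each changed point is responsible for at most $C$ factors, each of which loses at most a factor of two. This proves (6).

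The count $|\omega\cap\widehat W|$ is Poisson and independent of $\omega^s$. Taking expectations in (6),

$$\mathbb E\Lambda(\omega)\le Ce^{C(t-s_1)}\,\mathbb E\Lambda(\omega^s).$$

By (F1),

$$q_\alpha\,\mathbb E\Lambda(\omega)=\prod_\ell\eta\,\bar g_{i_\ell}(z_\ell)\int_{\mathcal T_\alpha(t)}\Pr(\omega\cap\widehat W=\emptyset)\,\mathbb E\Lambda(\omega^s)\,ds .$$

Therefore

$$q_\alpha\ge c\prod_\ell\bar g_{i_\ell}(z_\ell)\int_{\mathcal T_\alpha(t)}e^{-C(t-s_1)}\,ds.\tag{7}$$

For $0<\rho\le1$, the map $s_\ell\mapsto t-\rho(t-s_\ell)$ sends $\mathcal T_\alpha(t)$ into itself. For a small constant $\rho$, it shows that the integral in (7) is at least $\rho^n$ times the integral in (2). This gives the first bound in (4), with a constant that does not depend on the ring.

The second bound follows from $z_1=0$ and Lemma 1(a). The third holds because at most $C$ types end in a given $v$ and $\varepsilon$ is small. Finally, given $H_t$, the new process reveals $\alpha$ with probability $q_\alpha\pi_\alpha=p_\alpha$, as the old one does. ∎

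## V. Stationary probability of a mistake

### A. Disjoint copies of the visible set

**Lemma 4.** There is $c>0$ such that $Q=\lfloor ce^{\kappa L}\rfloor$ copies $X^1,\dots,X^Q$ of the visible process can be coupled to be pairwise disjoint at all times.

*Proof.* Each copy follows the construction of Section IV. Copy $k$ *owns* $v$ if $v\in X^k$. If it does not, let $\gamma_k(v)$ be the current rate of public rings at $v$ that would enlarge $X^k$. At each agent $v$ we use two kinds of *joint events*.

1. Each mark $(\alpha,\ell)$ located at $v$ occurs at its prescribed rate, simultaneously in all copies that do not own $v$. Call it *enabled* if $i_1,\dots,i_{\ell-1}$ are unowned. In that case the owner of $v$, if any, receives a public ring conditioned to remove $v$.
2. At rate $\gamma_k(v)$, copy $k$ receives a public ring at $v$ conditioned to enlarge $X^k$. The owner of $v$, if any, receives a public ring conditioned to remove $v$. All other copies receive a blocker at $v$.

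Whatever intensity of rings, marks and blockers a copy still lacks is supplied to it separately. This is possible provided that

$$\sum_{k:\,v\notin X^k}\gamma_k(v)+(\text{rate of enabled marks at }v)+g_v(m_v(X^o))\le1,\tag{8}$$

where $o$ is the owner and the last term is omitted if there is none. By (F2), each copy then has the correct law. We show by induction over the events that the sets stay disjoint and that (8) holds.

*Step 1: if $\alpha$ is available to a copy, then $A_\alpha$ is unowned.* Let $\alpha=(i_1,\dots,i_n;v)$ be available to copy $k$ at time $t$, with vector $s$ and window $W$. By (i), copy $k$ owns no point of $W$. So its $n$ marks are joint events, and it would have recorded any other joint event in $W$. Hence

$$\text{the joint events in }W\text{ are exactly these }n\text{ marks.}\tag{9}$$

We show by induction on $\ell$ that $i_\ell$ is unowned during $[s_\ell,t)$. Its mark is enabled, so it is unowned at time $s_\ell$. Suppose that some copy acquires it at a time $\tau\in(s_\ell,t)$. By (9), the ring is not at $i_\ell$. That copy therefore reveals an available type $\alpha'$ with $i_\ell\in A_{\alpha'}$, say with vector $s'$.

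By (9) for both windows, the marks of $\alpha$ and $\alpha'$ at $i_\ell$ are both the last joint event at $i_\ell$ before $\tau$. Thus $\alpha'=\alpha$, and the ring is at $v$. In the same way, $s'_j=s_j$ for all $j$ in the nonempty initial segment $P=\{j:s_j<\tau\}$.

Since $A_\alpha\cup\{v\}$ is linked, some $i_j$ with $j\in P$ is close to $v$ or to some $i_{j'}$ with $j'\notin P$. In the first case, the joint event $(v,\tau)$ lies in $W$. In the second, $s_j<s'_{j'}<\tau<s_{j'}$, so $(i_{j'},s'_{j'})$ is an extra joint event in $W$. Both contradict (9).

Consequently, a copy only ever acquires unowned agents and the agent $v$ at which it rings, whose owner gives it up at the same moment. Disjointness is preserved.

*Step 2: proof of (8).* Let $z$ be the number of unowned neighbors of $v$, and let $m_k=m_v(X^k)$. Then $z+\sum_km_k=d_v$.

Suppose that $m_k\ge1$ and $k$ is not the owner. By (i), if $\alpha$ is available to $k$, then no member of $A_\alpha$ is adjacent to $v$. Hence $\gamma_k(v)=g_v(m_k)$. So every copy with $m_k\ge1$, owner or not, contributes $g_v(m_k)$ to (8).

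If there are such copies, label them so that $m_1$ is the largest. For the others, $m_k\le\min\{d_v/2,d_v-m_1\}$. Using $1-g_v(m_1)=\bar g_v(d_v-m_1)$ and Lemma 1(a),

$$1-\sum_{k:\,m_k\ge1}g_v(m_k)\ge(1-D\varepsilon)\,\bar g_v(d_v-m_1)\ge\tfrac12\bar g_v(z).$$

If there are none, the left side is one. It remains to bound the other contributions by $\frac12\bar g_v(z)$. By Step 1, every available type has $m_v(A_\alpha)\le z$.

- Enabled marks have $z_\ell\le z$, so their total rate is at most $\frac18\bar g_v(z)$.
- At most $D^2+1$ copies have $m_k=0$ and $v$ close to $X^k$. This includes the owner if $m_o=0$. By (4), each contributes at most $g_v(0)+C\varepsilon g_v(z)\le C\varepsilon\bar g_v(z)$.
- Any other copy can grow at $v$ only by revealing a type with $n+1\ge r$. Apply (4), and then Lemma 1(c) to $i_1,\dots,i_n,v$. This gives $\gamma_k(v)\le Ce^{-\kappa L}\bar g_v(z)$.

The total is at most $(\frac18+C\varepsilon+CQe^{-\kappa L})\bar g_v(z)$. This is at most $\frac12\bar g_v(z)$ if the constant in $Q$ is small. ∎

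### B. The main bound

**Theorem 1.** Under Assumption 1, for every graph with minimum degree $K\ge2$ and degrees at most $D$, all rationalities $\beta_1,\dots,\beta_N$, and every agent $i$,

$$g_i(0)\le\mu(a_i\ne a_i^\star)\le g_i(0)+Ce^{-(1+c)L}+Ce^{-\kappa L}.$$

The constants depend only on $D$ and $h$. Moreover,

$$\prod_i\mu(a_i=a_i^\star)\le\mu(a^\star)\le\prod_i\big(1-g_i(0)\big).\tag{10}$$

*Proof.* For bounded $L$, the upper bound on $\mu(a_i\neq a_i^\star)$ holds by enlarging $C$. For large $L$, Lemma 4 gives $Q\Pr(i\in X_t)\le1$. Combine this with (1) and (3), and let $t\to\infty$.

An agent is wrong whenever its last revision had $u\le g_i(0)$. These events are independent across agents, which gives the lower bound on $\mu(a_i\ne a_i^\star)$ and the upper bound in (10). The lower bound in (10) follows from (F3). ∎

## VI. Trade-off between rationality and connectivity

### A. The rationality floor

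For a regular graph, let $\beta^{\min}(\delta)$ be the least common rationality for which $\mu(a^\star)\ge1-\delta$, as in [1]. Define

$$\beta^{\rm floor}(\delta)=\inf\big\{\beta:\ \mu(a^\star)\ge1-\delta\text{ whenever }\beta_i\ge\beta\text{ for all }i\big\}.$$

In this section, $K$, $D$ and the subtask difficulty $\theta/N$ are fixed. For $0<\delta\le1/2$, put

$$\lambda=\log\frac{N}{-\log(1-\delta)}=\log\frac N\delta+O(1).$$

Terms $o(1)$ tend to zero as $\lambda\to\infty$, uniformly over graphs.

**Theorem 2.** On every $K$-regular graph with $K\ge2$ and $h>0$,

$$\frac{\lambda-o(1)}{1/2+h}\le\beta^{\min}(\delta)\le\beta^{\rm floor}(\delta)\le\frac{\lambda+C}{\min\{1/2+h,\ (K+1)h\}}.$$

If $h>1/(2K)$, then $C$ can be replaced by $o(1)$, so that $\beta^{\rm floor}(\delta)-\beta^{\min}(\delta)=o(1)$.

*Proof.* By definition, $1-\delta=\exp(-Ne^{-\lambda})$. For a common rationality, (10) gives $\mu(a^\star)\le(1+e^{-L})^{-N}$. Success therefore requires $L\ge\lambda-o(1)$.

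If all $\beta_i\ge\beta$, then $L\ge\beta(1/2+h)$. By Theorem 1, $\mu(a^\star)\ge(1-p)^N$ for some $p\le Ce^{-\min\{1,\kappa\}L}$, which gives the upper bound. If $\kappa>1$, we may take $p\le(1+Ce^{-cL})e^{-L}$, and then $L\ge\lambda+o(1)$ suffices. ∎

For hard tasks, $\beta_i(1/2+h_i)=\beta_id_i\theta/N$. The same proof then gives a trade-off for each individual agent.

**Corollary 1.** Suppose that $K\theta/N>1/2+1/(2K)$. There is a function $\zeta(\lambda)=o(1)$ such that, on every graph with minimum degree $K$ and degrees at most $D$:

- if $\beta_id_i\ge\frac N\theta(\lambda+\zeta)$ for all $i$, then $\mu(a^\star)\ge1-\delta$;
- if $\beta_id_i\le\frac N\theta(\lambda-\zeta)$ for all $i$, then $\mu(a^\star)<1-\delta$.

**Remark 1.** In this regime, an agent with twice as many neighbors can afford to be half as rational. This holds within a single irregular network, where the game need not have an exact potential.

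### B. When more rationality hurts

On a $K$-regular graph with common rationality $\beta$, the set $S$ of wrong agents has stationary probability proportional to

$$w(S)=\exp\big(-\beta h|S|-\beta|\partial S|/(2K)\big),$$

where $\partial S$ is the set of edges leaving $S$. For disjoint cliques of size $K+1$, this gives $\mu(a^\star)\le(1+e^{-(K+1)h\beta})^{-N/(K+1)}$. So, for every $K$, the term $(K+1)h$ in Theorem 2 cannot be improved over all regular graphs. Unequal rationalities can make a well-connected graph behave just as badly.

**Theorem 3.** Let $K\ge7$ be odd and $0<h<1/(2K)$. There are a constant $M>1$ and connected $K$-regular graphs with arbitrarily large $N$ such that, for $\beta\ge h^{-1}\log(2K^2)$:

(a) If all agents have rationality $\beta$, then $\mu(a^\star)\ge\exp(-3Ne^{-(1/2+h)\beta})$.

(b) If the rationality of a suitable set of agents is raised to $M\beta$, then $\mu(a^\star)\le\exp(-cNe^{-(K+1)h\beta})$.

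Consequently, on these graphs,

$$\beta^{\min}(\delta)=\frac{\lambda+O(1)}{1/2+h},\qquad\beta^{\rm floor}(\delta)=\frac{\lambda+O(1)}{(K+1)h}.$$

*Proof.* Write $K=2b+1$, with $b\ge3$. A *block* consists of sets $V_1,V_2,V_3$ of sizes $b+1,b+1,b$. The set $V_1$ is a clique, and $V_2$ is completely joined to $V_1\cup V_3$.

Take a $b$-regular, $b$-edge-connected graph, which exists on every even number of vertices greater than $b$ [14]. Replace each vertex by a block, and each edge by a perfect matching between the two sets $V_3$. The result is connected and $K$-regular. We take $N\ge1+1/(2h)$.

*Every nontrivial cut has at least $K$ edges.* Suppose that one has fewer. Two agents of the same $V_1$, or of the same $V_2$, are joined by $K$ edge-disjoint paths. There are $(b+1)^2$ edges between $V_1$ and $V_2$. So the cut splits no set $V_1\cup V_2$.

An agent of $V_3$ separated from its $V_2$ costs $b+1$ edges, so there is at most one such agent. Moving it across decreases the cut. The resulting partition respects the blocks and cuts fewer than $K\le b^2$ edges, so it is trivial. The original cut thus isolated one agent and had $K$ edges, a contradiction.

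*Proof of (a).* The weight $w$ is multiplicative over connected components. At most $NK^{2n-2}$ connected sets have size $n$, since each is traced by a walk of length $2n-2$. Hence

$$-\log\mu(a^\star)\le\sum_{S\ne\emptyset\text{ connected}}w(S)\le e^{-\beta hN}+Ne^{-\beta/2}\sum_{n\ge1}K^{2n-2}e^{-\beta hn}\le3Ne^{-(1/2+h)\beta}.$$

*Proof of (b).* Let $\xi=1/(2K)-h>0$ and $M=K/\xi$. Give rationality $M\beta$ to all agents in the sets $V_2\cup V_3$, and call them followers. Write $g,\bar g$ for the response functions at rationality $\beta$.

Let every block behave as if its outside neighbors were always right. By monotonicity this can only increase $\mu(a^\star)$, and it makes the blocks independent in continuous time. Consider the discrete-time chain of one block, with stationary law $\nu$. Let $x$ be its all-right state and $y$ its all-wrong state. As for any irreducible finite chain,

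$$\nu(x)\,P_{xy}=\nu(y)\,P_{yx},$$

where $P_{xy}$ is the probability, starting from $x$, of reaching $y$ before returning to $x$.

A follower with at least $b+1$ wrong neighbors becomes right with probability at most $\sigma(-M\beta\xi)\le\min\{1/2,e^{-K\beta}\}$. Turning $V_1$, $V_2$ and $V_3$ wrong in this order gives

$$P_{xy}\ge c\prod_{z=0}^bg(z).$$

Now start from $y$, and let $z$ count the right agents in $V_1$. Stop when the chain returns to $y$, when $z=b+1$, or when a follower becomes right. Until then, every follower has at least $b+1$ wrong neighbors. At each step, $z$ increases with probability at most $\bar g(z)$. If $z\ge1$, it decreases with probability at least $c$, because $\bar g(z-1)\le1/2$.

The expected time until stopping is therefore at most $C$ from any state. So the chance of advancing from level $z$ to level $z+1$ before stopping is at most $C\bar g(z)$, and

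$$P_{yx}\le C\prod_{z=0}^b\bar g(z)+Ce^{-K\beta}\le C\prod_{z=0}^b\bar g(z).$$

The last step uses $\bar g(z)\ge\frac12e^{-\beta/2}$.

Since $g(z)/\bar g(z)\ge e^{-2\beta h}$ and $2(b+1)=K+1$, we obtain $\nu(y)\ge ce^{-(K+1)h\beta}\nu(x)$. Thus $\nu(x)\le(1+ce^{-(K+1)h\beta})^{-1}$. Multiplying over the $N/(3b+2)$ blocks proves (b). The two formulas follow from (a), (b) and Theorem 2. ∎

**Remark 2.** Take $\beta=\rho\log N$ with $1/(1/2+h)<\rho<1/((K+1)h)$. On the graphs of Theorem 3, identical agents coordinate with probability tending to one. After the followers are made more rational, this probability tends to zero. For odd $K\ge7$, Theorems 2 and 3 show that $\beta^{\rm floor}-\beta^{\min}$ is bounded over all connected $K$-regular graphs exactly when $h\ge1/(2K)$.

## VII. Numerical results

The table evaluates the coefficient of $\lambda$ in each bound for $\theta/N=0.075$. These are leading terms only, and the additive constants in our proofs have not been optimized.

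| $K$ | $h$ | Sufficient common rationality [1] | Sufficient floor (Theorem 2) | Necessary (Theorem 2) |
|---|---|---|---|---|
| 6 | 0.050 | 20.00 | 2.86 | 1.82 |
| 7 | 0.025 | 40.00 | 5.00 | 1.90 |
| 8 | 0.100 | 10.00 | 1.67 | 1.67 |
| 9 | 0.175 | 5.71 | 1.48 | 1.48 |
| 10 | 0.250 | 4.00 | 1.33 | 1.33 |

For $K\ge8$, unequal rationalities cost nothing to leading order. For $K=7$, the graphs of Theorem 3 attain both of the last two entries. Identical agents need about $1.90\lambda$, while the floor must be about $5\lambda$.

## VIII. Conclusions and future work

We bounded the stationary probability of a mistake under LLL with arbitrary rationalities, on bounded-degree networks whose agents share a risk-dominant action. For fixed $K$ and $\theta/N$, this determines the worst-case rationality floor over $K$-regular graphs up to an additive constant. When $h\ge1/(2K)$, treating all agents as if they were at the floor misjudges the required rationality by at most a constant. Below that margin, for odd $K\ge7$, it can turn almost certain failure into a prediction of almost certain success.

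Several questions remain. When $h<1/(2K)$ and $K$ is even or $K\in\{3,5\}$, our matching examples are disconnected, and we have not determined the worst connected graph. Our constants grow with the maximum degree, so networks whose degrees grow with $N$ are not covered. Finally, all of our results concern the stationary distribution, and the effect of unequal rationalities on the time needed to reach it remains to be studied.
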